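# Mean Estimation from Mixed Contexts: Sharp Rates in the Number of Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Eppert et al. (2026) show that a fixed number of softmax attention heads can estimate a location at nearly the optimal rate, whether the context is Gaussian or uniform. We ask what happens when both kinds of observations occur in the same context. The full sample still permits mean-squared error of order $n^{-2}$. We prove that, when the two kinds appear in comparable numbers, the best risk attainable with $H\le n$ heads is of order
$$
\frac{\sqrt{\min\{H,\log(en/H)\}}}{nH}.
$$
The rate $n^{-2}$ therefore requires linearly many heads. The lower bound allows exact real arithmetic, an arbitrary decoder, and queries chosen from the outputs of earlier heads. A single layer attains it. We also find the sharp rate when the uniform law is replaced by a narrow Gaussian mixture. Finally, we identify a transition in the number $m$ of Gaussian observations: $2m+1$ heads restore the rate $n^{-2}$, while below a constant multiple of $m$ the risk is $1/(nH)$ up to logarithms. The lower bounds come from a motion of the sample that displaces one observation and leaves every head unchanged.

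## 1 Introduction

In-context estimation uses one pretrained network in place of procedures designed for individual models. Eppert et al. (2026) explain how such a network can adapt to an unknown distribution. On a scalar context $\mathbf x$, an attention head returns
$$
h(\mathbf x,\lambda)=\frac{\sum_i x_ie^{\lambda x_i}}{\sum_i e^{\lambda x_i}}. \tag{1}
$$
A small query $\lambda$ gives approximately the sample mean, which suits Gaussian data. Large queries give the extremes, which suit uniform data. Further heads identify the family, and gradient flow learns to combine them.

In that model the family is chosen once per context. We ask *what the same heads can achieve if the family varies from one observation to the next*. A blend of a Gaussian and a uniform density still has two jumps, so its location can be estimated at rate $n^{-2}$. The jumps now lie inside the range of the sample, however, and large queries are drawn to the Gaussian tails.

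The failure of the mid-range does not settle the question. A decoder could use some heads to cancel the tails in others. It could also choose each query after seeing the previous answers, or exploit the low-order digits of an exact output. We determine the best risk over all such strategies. The paper makes three contributions.

- **Sharp rates.** For both alternatives studied by Eppert et al., we find the optimal risk on balanced contexts up to constants, for every number of heads from $1$ to $n$ (Theorem 3.1).
- **A transition in the number of Gaussian observations.** For a network of fixed size, a constant number of Gaussian observations raises the uniform risk from $n^{-2}$ to nearly $n^{-1}$. About two heads per Gaussian observation remove this loss (Theorem 3.2).
- **A resolution limit for attention.** We bound the effect that moving one observation has on the distribution of any network's output, uniformly over all query rules (Lemma 3.3).

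**Notation.** The letters $c,C$ denote positive constants whose values may vary, and $\asymp,\lesssim,\gtrsim$ hide such constants. They are absolute, except that lower bounds on risk may depend on the prior variance. We put $a=\sqrt3$ and $a_n=\sqrt{1-\sigma_n^2}$. For $1\le H\le n$, the *resolution* is
$$
\rho(n,H)=\frac{\sqrt{\min\{H,\log(en/H)\}}}{H}\in[H^{-1},H^{-1/2}].
$$

## 2 Problem and architectures

We retain the three centered laws of Eppert et al.:
$$
Q_{\mathrm G}=\mathcal N(0,1),\qquad Q_{\mathrm U}=\mathrm{Unif}[-a,a],\qquad Q_{\mathrm M}=\tfrac12\mathcal N(-a_n,\sigma_n^2)+\tfrac12\mathcal N(a_n,\sigma_n^2).
$$
Throughout, $n\ge2$ and $1/n\le\sigma_n^2\le1/2$.

**Definition 2.1 (Mixed contexts).** Fix $\mathrm A\in\{\mathrm U,\mathrm M\}$, $\sigma_\mu>0$ and $0\le m\le3n/4$. Draw $\mu\sim\mathcal N(0,\sigma_\mu^2)$. Independently, draw $m$ variables $\xi_i$ from $Q_{\mathrm G}$ and $n-m$ from $Q_{\mathrm A}$. The context $\mathbf X$ lists the observations $X_i=\mu+\xi_i$ in random order, without labels.

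### 2.1 Architecture

**Definition 2.2 (Attention network).** A network with $H$ heads computes
$$
\lambda_k=\Lambda_k(h_1,\dots,h_{k-1}),\qquad h_k=h(\mathbf x,\lambda_k),\qquad k=1,\dots,H,
$$
and outputs $F(h_1,\dots,h_H)$. The maps $\Lambda_k$ and $F$ are arbitrary Borel functions. The network is *one-layer* if every $\Lambda_k$ is constant.

The softmax mixture of experts and the gated linear unit of Eppert et al., with $K$ experts and $d$ gating features, are one-layer networks with $H=2K+d$. The definition also covers cross-attention of any depth whose keys and values are affine in the observations. In that case $H$ counts all head evaluations.

**Risk and benchmarks.** Let $R_{\mathrm A}(n,m,H)$ be the infimum of $\mathbb E(\widehat\mu(\mathbf X)-\mu)^2$ over networks with $H$ heads. For unrestricted estimators, the optimal orders are $n^{-2}$ when $\mathrm A=\mathrm U$ and $\sigma_n^2/n$ when $\mathrm A=\mathrm M$. Appendix B.1 gives these lower bounds, and the case $H=n$ below gives the upper bounds.

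## 3 Main results

**Theorem 3.1 (Balanced contexts; proof in Appendix B).** *Let $n/4\le m\le3n/4$, $1\le H\le n$ and $\rho=\rho(n,H)$. Then*
$$
R_{\mathrm U}(n,m,H)\asymp\frac{\rho}{n},\qquad R_{\mathrm M}(n,m,H)\asymp\frac{\sigma_n^2+\rho^3}{n}.
$$
*The upper bounds hold for every $m\le3n/4$. They are attained by one-layer translation-equivariant networks, and hence hold at every $\mu$.*

The same rates hold if each observation chooses its family by a fair coin. For the lower bounds, condition on the number of Gaussian observations. The proof of the upper bounds applies unchanged.

**Theorem 3.2 (Few Gaussian observations; proof in Appendix D).** *There is an absolute constant $C_0$ such that, for all $m\le3n/4$,*
$$
\frac{1}{nH\log^6n}\lesssim R_{\mathrm U}(n,m,H)\lesssim\frac{\sqrt{\log n}}{nH}\qquad\text{if }H\le m/C_0,
$$
*whereas $R_{\mathrm U}(n,m,H)\asymp n^{-2}$ if $H\ge2m+1$.*

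In particular, fix the size of either architecture of Eppert et al. Under any training procedure, its risk on balanced contexts is at least $c/n$, the order of the sample mean's risk. Already $C_0(2K+d)$ Gaussian observations force uniform risk at least $c/(n\log^6n)$.

*Table 1: Number of heads necessary and sufficient for the unrestricted rate.*

| Alternative | Gaussian observations | Unrestricted rate | Order of $H$ |
|---|---|---|---|
| Uniform | $n/4\le m\le 3n/4$ | $n^{-2}$ | $n$ |
| Uniform | $1\le m\le n/\log^7n$ | $n^{-2}$ | $m$ |
| Gaussian mixture | $n/4\le m\le 3n/4$ | $\sigma_n^2/n$ | $\min\{\sigma_n^{-4/3},\ \sigma_n^{-2/3}\sqrt{\log n}\}$ |

### 3.1 What the heads cannot resolve

For two random contexts of equal length, let $d_H$ be the supremum of the difference in expected output over networks with $H$ heads and values in $[0,1]$. It satisfies the triangle inequality and is jointly convex. It is at most the total variation distance between the contexts viewed as multisets. It is also invariant under a common translation, since $h(\mathbf x+t\mathbf 1,\lambda)=h(\mathbf x,\lambda)+t$.

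**Lemma 3.3 (Moving one observation; proof in Appendix C).** *Let $\mathbf Y$ consist of independent observations, among which $m\ge C_0H$ are standard Gaussian. Put $\rho=\rho(m,H)$. For all $z,z'\in[-3,3]$,*
$$
d_H\big((z,\mathbf Y),(z',\mathbf Y)\big)\le\frac{C}{\sqrt{m\rho}}\min\Big\{1,\frac{|z-z'|}{\rho}\Big\}+Ce^{-c\sqrt{m/H}}.
$$

**Proof sketch.** Move $z$ at unit speed and let the Gaussian observations compensate. Those near $z$ move so that the first $CH$ power sums stay fixed. This motion is independent of the queries and is concentrated within distance about $\rho$ of $z$. Observations farther out, on both sides, then cancel the remaining change in the heads exactly. Their velocities are exponentially small in $H$, uniformly over all real queries. Integration by parts bounds the resulting change in distribution.

### 3.2 Attaining the rates

**Lemma 3.4 (What one layer computes; proof in Appendix E.3).** *Let $T$ be a translation-equivariant estimator with finite risk. Suppose it is a Borel function either of the first $H$ power sums or of the $k$ largest observations, where $2k-1\le H$. Then one-layer equivariant networks with $H$ heads approach its risk arbitrarily closely.*

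**Proof sketch of Theorem 3.1.** Shifting the uniform law by $\delta$ amounts to relocating about $n\delta$ observations. By Lemma 3.3, this cannot be detected reliably until $n\delta\asymp\sqrt{n\rho}$. Shifting the narrow mixture moves about $n$ observations by $\delta$, which gives the threshold $n\delta/\rho\asymp\sqrt{n\rho}$. Conversely, $H$ power sums approximate sample averages of functions with frequencies below $c/\rho$. These averages refine the sample mean through successively smaller scales.

## 4 Related work

**In-context location estimation.** Eppert et al. (2026) introduced the setting and analyzed pretraining on contexts from a single family. Our results concern the information in their heads, so the lower bounds apply to every gate and training procedure.

**Nonregular location models.** Estimating the position of a jump is a classical problem (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981). Kao et al. (2024) noted that their adaptive $L_p$ estimator does not exploit the interior jumps of a Gaussian–uniform blend. Compton and Valiant (2025) handle this blend, up to logarithms, using interval counts. Wang and Gao (2026) obtain instance-optimal rates for symmetric log-concave laws using order statistics. These works do not restrict how the estimator accesses the sample.

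**Limits of pooled summaries.** Wagstaff et al. (2019) bound the latent dimension needed to represent all continuous set functions. Sanford et al. (2023) prove finite-precision lower bounds for attention. Rajaraman et al. (2026) obtain bounds on the number of heads at unbounded precision, for Boolean functions with a linear readout. Those results concern worst-case representation. Jiang et al. (2026) relate Deep Sets to the method of moments and prove efficiency in regular models as the summary dimension grows. Hsieh et al. (2026) prove total variation bounds for symmetric polynomial statistics of degree $O(\log n/\log\log n)$. Our bounds cover adaptive queries and up to linearly many summaries.

**Exponential sums and other tools.** Borwein and Erdélyi (2000) showed that real exponential sums obey interior inequalities like those for polynomials, uniformly in the exponents. Erdélyi (2006) treats Gaussian weights. These results suggest our rates for estimators that can be linearized, but do not control arbitrary decoders.

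Lemma E.1 uses Laguerre's sign-change argument (Pólya and Szegő, 1976, Part V) and zero-counting comparisons in the style of Borwein and Erdélyi (1995). Integration by parts along a compensating vector field is familiar from Malliavin calculus. The upper bound uses Le Cam's device of rounding a preliminary estimate, and compares measures with equal moments by interpolation, as in Wu and Yang (2020).

## 5 Discussion

The upper bounds are existence results for known $m$ and $Q_{\mathrm A}$. Their decoders use high-order finite differences, and we make no claim about numerical stability or learnability. Theorem 3.2 leaves a logarithmic gap and locates its transition only up to a constant factor.

The lower bounds do not cover nonlinear token embeddings. They also say nothing useful about self-attention among the observations, which makes $n$ queries per head. They show that some mechanism outside Definition 2.2 is necessary for a network of fixed size to exploit an interior jump.

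## 6 Conclusion

Placing Gaussian and uniform observations in one context preserves the optimal rate, but raises the number of heads needed to attain it from constant to linear. In a Gaussian background, $H$ heads resolve the sample at scale $\rho(n,H)$. On balanced contexts this scale determines the risk for both alternatives, and adaptive queries improve it by at most a constant factor.

## A Outline

**Proof map.** Appendix B deduces Theorem 3.1 from Lemmas 3.3 and 3.4. Appendix C constructs the compensating motion and proves Lemma 3.3. Appendix D adapts the construction to prove Theorem 3.2. Appendix E contains two interpolation lemmas and the proof of Lemma 3.4, and does not depend on the other appendices.

## B Proof of Theorem 3.1

### B.1 Reduction to testing

Write $\mathbf X^\mu$ for the context at location $\mu$. For $0<\delta\le1$,
$$
d_H(\mathbf X^0,\mathbf X^\delta)\le\tfrac12\quad\Longrightarrow\quad R_{\mathrm A}(n,m,H)\ge c\delta^2. \tag{2}
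$$
Indeed, apply translation invariance to the test $\mathbf 1\{\widehat\mu>\mu+\delta/2\}$. The risks at $\mu$ and $\mu+\delta$ then sum to at least $\delta^2/8$. Integrate against the minimum of the prior density and its translate.

In total variation, shifting the Gaussian observations by $\delta$ costs at most $\sqrt m\,\delta$. The cost is at most $n\delta$ for the uniform observations and $\sqrt n\,\delta/\sigma_n$ for the mixture observations. The same argument therefore gives the benchmarks $cn^{-2}$ and $c\sigma_n^2/n$ for every estimator. These benchmarks and the sample mean prove both theorems for bounded $n$, so from now on $n$ is large.

### B.2 Lower bounds

When $n/4\le m\le3n/4$ and $H\le m$, we have $\rho(m,H)\asymp\rho$.

**Uniform alternative.** If $H>m/C_0$, then $\rho\lesssim1/n$ and the benchmark suffices. Otherwise, shift the Gaussian observations of $\mathbf X^\delta$ back, at cost $\sqrt m\,\delta$. Couple the uniform observations through
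$$
\xi\mapsto\xi+2a\mathbf 1\{\xi<-a+\delta\}.
$$
This changes at most $n\delta$ of them in expectation. Condition on the uniform observations and change them one at a time. Since $m\rho\lesssim(m/H)^2$, the exponential term in Lemma 3.3 is at most $C/\sqrt{m\rho}$. Hence
$$
d_H(\mathbf X^0,\mathbf X^\delta)\le\sqrt n\,\delta+Cn\delta/\sqrt{n\rho}.
$$
Take $\delta=c\sqrt{\rho/n}$ in (2).

**Mixture alternative.** The benchmark suffices unless $\rho^3>\sigma_n^2\ge1/n$. In that case $H\le n^{1/3}\sqrt{\log(en)}$, so $m\ge C_0H$ and $ne^{-c\sqrt{m/H}}=o(1)$.

Let $f$ be the density of $Q_{\mathrm M}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-3/2,3/2]$ and equals one outside $[-2,2]$. Put
$$
\widetilde f=\big((1-\chi^2)f\big)(\cdot-\delta)+\chi^2f.
$$
The squared Hellinger distance from $\widetilde f$ to $f(\cdot-\delta)$ is at most $\delta^2\|(\chi\sqrt f)'\|_2^2\le C\delta^2$. The constant is uniform in $\sigma_n$ because, by convexity,
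$$
\int_{|x|\ge3/2}\frac{f'^2}{f}\le\sigma_n^{-2}\,\mathbb E\big[G^2\mathbf 1\{|G|\ge1/(2\sigma_n)\}\big]\le C,\qquad G\sim\mathcal N(0,1).
$$
Samples from $f$ and $\widetilde f$ can be coupled so that they differ only by moving points of $[-2,2]$ by $\delta$. Lemma 3.3 now gives
$$
d_H(\mathbf X^0,\mathbf X^\delta)\le C\sqrt n\,\delta+\frac{Cn\delta}{\rho\sqrt{n\rho}}+o(1).
$$
Take $\delta=c\sqrt{\rho^3/n}$. ∎

### B.3 Upper bounds

Let $m\le3n/4$. Choose a small constant $s_0$ and then a large constant $C_2$. At scale $s$ we use the following quantities.

| | Bandwidth $b$ | Test function $\psi_s(x)$ | $v(s)$ | Smallest scale $\underline s$ |
|---|---|---|---|---|
| U | $s$ | $\sin^2(y)/y^2$, where $y=(x-a)/b$ | $s$ | $C_2\rho$ |
| M | $s^{2/3}$ | $b\sin^2(y)/y$, where $y=(x-a_n)/b$ | $s^2$ | $\max\{(C_2\rho)^{3/2},\sigma_n\}$ |

Our target is risk $Cv(\underline s)/n$. If $\underline s>s_0$, the sample mean attains it. Otherwise, for $\underline s\le s\le s_0$ we have $b\ge C_2\rho$ and $s\ge v(s)\ge1/n$.

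**Test functions.** The function $\psi_s$ is bounded by one and has exponential type $2/b$. Bernstein's inequality gives
$$
\|\psi_s^{(j)}\|_\infty\le(2/b)^j. \tag{3}
$$
Let $\xi$ have law $\frac mnQ_{\mathrm G}+(1-\frac mn)Q_{\mathrm A}$, and put $M_s(u)=\mathbb E\psi_s(\xi+u)$. We claim that for $|u|\le s$,
$$
M_s'(u)\ge c,\qquad\mathbb E\psi_s(\xi+u)^2\le Cv(s),\qquad\mathbb E\psi_s(\xi+u)^6\le Cs. \tag{4}
$$
The third bound follows from the second.

In case U, the second bound holds because $\xi$ has bounded density. Under $Q_{\mathrm U}$ the derivative equals $[\psi_s(a+u)-\psi_s(-a+u)]/(2a)\ge c$. Under $Q_{\mathrm G}$, integration by parts bounds its absolute value by $Cs$.

In case M, the second moment under $Q_{\mathrm G}$ is $O(b^3)=O(s^2)$. Under $Q_{\mathrm M}$ it is also $O(s^2)$, because $\psi_s$ is $2$-Lipschitz, $|\psi_s(\pm a_n)|\le s$ and $\sigma_n\le s$. The derivative of $\sin^2(y)/y$ is bounded, equals one at zero, and vanishes at infinity. As $s\to0$, uniformly in $u$ and $\sigma_n$, we have $y\to0$ in probability under the component centered at $a_n$. Under the other two components, $|y|\to\infty$. The first component has weight at least $1/8$, which proves (4).

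**Refinement.** Put $s_k=2^{-k}s_0$, and let $k_*$ be the last index with $s_k\ge\underline s$. Start from the sample mean $\mu_0$. For $k=0,\dots,k_*$, round $\mu_k$ to the nearest $t\in s_k\mathbb Z$, breaking ties upward. Set $\mu_{k+1}=t+u$, where $u\in[-s_k,s_k]$ minimizes
$$
\Big|M_{s_k}(u)-\frac1n\sum_i\psi_{s_k}(X_i-t)\Big|.
$$
On the event $\mathcal E_k=\{|\mu_k-\mu|\le s_k/2\}$, the point $t$ is one of at most three fixed grid points within $s_k$ of $\mu$. For each of these, the sample average has mean $M_{s_k}(\mu-t)$. By (4) and Rosenthal's inequality, its sixth central moment is at most $C((s_k/n)^3+s_k/n^5)$. The slope bound in (4) therefore gives
$$
\mathbb E[(\mu_{k+1}-\mu)^2;\mathcal E_k]\le Cv(s_k)/n,\qquad\mathbb E[(\mu_{k+1}-\mu)^6;\mathcal E_k]\le C(s_k/n)^3. \tag{5}
$$
These bounds persist if every sample average is perturbed by at most $2/n$.

Step $k$ moves the estimate by at most $3s_k/2$. If the first event to fail is $\mathcal E_k$ with $1\le k\le k_*$, the final error is at most $7s_k$. By (5), this has probability at most $C(ns_k)^{-3}$. If $\mathcal E_0$ fails, the final error is at most $7|\mu_0-\mu|$, which contributes at most $C\mathbb E(\mu_0-\mu)^4\le Cn^{-2}$. The risk at every $\mu$ is thus at most
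$$
\frac{Cv(\underline s)}n+C\sum_{k\le k_*}\frac1{n^3s_k}+\frac C{n^2}\lesssim\frac{v(\underline s)}n.
$$
It remains to run the procedure using only $H$ power sums.

**The case $H\le\log(en)$.** Here $\log(en/H)\ge H/2$, so $b\sqrt H\ge C_2/\sqrt2$. Replace $\psi_s$, also in the definition of $M_s$, by its Taylor polynomial of degree $H$ at zero. We have $\|\xi+u\|_{L^p}\le C\sqrt p$. By (3), the remainder and its derivative, evaluated at $\xi+u$, have $L^6$ norm at most
$$
\frac Cb\Big(\frac C{b\sqrt H}\Big)^H\le e^{-H}\le H^{-3/2}\le s.
$$
Hence (4) persists, and all the averages are functions of the first $H$ power sums.

**The case $H>\log(en)$.** Let
$$
\mathcal X=\Big\{\mathbf x:\sum_ie^{(x_i-\bar x)^2/32}\le C_3n\Big\}.
$$
We have $(\xi_i-\bar\xi)^2\le2\xi_i^2+2\bar\xi^2$, and the variables $e^{\xi_i^2/16}$ have bounded fourth moments. Thus $\mathbb P(\mathbf X\notin\mathcal X)\le Cn^{-2}$ for a suitable absolute $C_3$.

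Run the procedure on a vector $\widetilde{\mathbf x}\in\mathcal X$ with the same first $H$ power sums as $\mathbf x$. The set of such vectors is compact. We take its lexicographic minimum, which is a Borel choice and commutes with translations. If the set is empty, output $\bar x$. The output is always within $3s_0$ of $\bar x$, so the event $\mathbf X\notin\mathcal X$ contributes $O(n^{-2})$ to the risk.

Suppose $\mathbf x\in\mathcal X$, and translate so that $\bar x=0$. Pool the coordinates of $\mathbf x$ and $\widetilde{\mathbf x}$, and let $y_0,\dots,y_H$ be the largest in absolute value. By Jensen's inequality, the mean of the $y_j^2$ is at most $32\log(2C_3n/H)\le C(H\rho)^2$.

Interpolate $\psi_s(\cdot-t)$ at these points by a polynomial of degree at most $H$, using Hermite interpolation at ties. The error vanishes at the nodes. At every other pooled point, (3) bounds it by
$$
\frac{(2/b)^{H+1}}{(H+1)!}\prod_{j=0}^H2|y_j|\le(C\rho/b)^{H+1}\le e^{-H}\le\frac1n.
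$$
The polynomial has equal averages over the two samples. The averages of $\psi_s(\cdot-t)$ therefore differ by at most $2/n$, and (5) applies on $\{\mathbf X\in\mathcal X\}$.

**Equivariance.** In both cases the estimator $\widehat\mu$ commutes with translation by $s_0$. Hence
$$
s_0^{-1}\int_0^{s_0}\big(\widehat\mu(\mathbf x+u\mathbf 1)-u\big)\,du
$$
is equivariant. It depends only on the first $H$ power sums and, by Jensen's inequality, obeys the same risk bound. Apply Lemma 3.4. ∎

## C Proof of Lemma 3.3

### C.1 A motion that preserves the heads

Put $D=2H$. A *cell* is a compact interval $J$ of length $|J|$, and its *core* is its middle half. Fix a smooth density with finite Fisher information, supported in the middle quarter of $[0,1]$. Let $f_J$ be its affine image on $J$.

**Definition C.1 (Cell system).** A cell system with center $z_0$ and radius $\ell$ consists of:

- $q\ge1$ *inner* cells in $[z_0-\ell,z_0+\ell]$, with disjoint cores;
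- $D$ *outer* cells in each of $z_0\pm[6\ell,7\ell]$, with length $\ell/(2D)$ and disjoint interiors.

A collection of independent observations *populates* the system if it contains $N_J\ge1$ observations with density $f_J$ for each cell. For an interval $Z\subset[z_0-\ell,z_0+\ell]$ and an inner cell $J$, let
$$
A_J=\sup\prod_{J'\ne J}\frac{|z-y_{J'}|}{|y_J-y_{J'}|}.
$$
The product is over inner cells. The supremum is over $z\in Z$ and one point in each inner core. With $C_*$ from Lemma E.1, put
$$
\Gamma(Z)=\sum_{J\text{ inner}}\frac{A_J}{|J|\sqrt{N_J}}+C_*^D2^{-q}\sum_{J\text{ outer}}\frac1{|J|\sqrt{N_J}}.
$$

**Lemma C.2 (Transport bound).** *If $\mathbf Y$ populates a cell system, then for $z,z'\in Z$,*
$$
d_H\big((z,\mathbf Y),(z',\mathbf Y)\big)\le C|z-z'|\,\Gamma(Z).
$$

*Proof.* Take $z_0=0$ and condition on the observations not assigned to cells.

*Rational queries.* We may assume that all queries are rational. To see this, work under the average of the two laws being compared. Approximate $F$ in $L^1$ by a continuous function with values in $[0,1]$. Next approximate $\Lambda_H,\Lambda_{H-1},\dots$ in probability by continuous functions, in that order. At each step the rest of the network is already continuous, so the change in expected output can be made arbitrarily small. Finally, round the queries to a fine rational grid.

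For $\lambda\in\mathbb Q^H$, put
$$
S_\lambda=\Big(\sum_ie^{\lambda_kx_i},\ \sum_ix_ie^{\lambda_kx_i}\Big)_{k\le H}.
$$
The value of $S_\lambda$ determines whether the network uses the query sequence $\lambda$, and if so, its output. The output can therefore be written as $\sum_\lambda G_\lambda(S_\lambda)$. Here the $G_\lambda$ are Borel functions with values in $[0,1]$, and the sum is at most one.

*Velocities.* Let $W$ be the solution space of $\prod_k(\partial-\lambda_k)^2\phi=0$. It has dimension $D$ and contains the derivatives of $e^{\lambda_kx}$ and $xe^{\lambda_kx}$.

A *transversal* of a family of cells chooses one observation $y_J$ from each. For an inner transversal, let $L_J$ be the Lagrange polynomials. Averaging over inner transversals, define the signed measure
$$
\nu=\delta_z-\operatorname{avg}\sum_JL_J(z)\delta_{y_J}.
$$
Give each inner observation a velocity $v_i$ equal to its coefficient in this expression.

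Let $p$ be the number of nonnegative exponents of $W$, with multiplicity. Select $p$ outer cells on the right and $D-p$ on the left. For a transversal of these cells, let $E_J\in W$ be the Lagrange functions. Give each outer observation a velocity equal to its coefficient in
$$
-\operatorname{avg}\sum_J\nu(E_J)\delta_{y_J}.
$$
Every $\phi\in W$ equals $\sum_J\phi(y_J)E_J$, so $\phi(z)+\sum_iv_i\phi(Y_i)=0$. Consequently,
$$
(\partial_z+v\cdot\nabla_{\mathbf Y})S_\lambda=0.
$$

*Integration by parts.* For smooth $G$, the last identity gives
$$
\mathbb EG(S_\lambda(z',\mathbf Y))-\mathbb EG(S_\lambda(z,\mathbf Y))=\int_z^{z'}\mathbb E\big[G(S_\lambda(t,\mathbf Y))\Delta_\lambda(t,\mathbf Y)\big]dt,
$$
where
$$
\Delta_\lambda=\sum_J\sum_{i\in J}\Big(\partial_iv_i+v_i\frac{f_J'}{f_J}(Y_i)\Big).
$$
This is an identity between finite signed measures, so it extends to bounded Borel $G$. Apply it to each $G_\lambda$ and sum. It remains to prove, for each position in $Z$, that
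$$
\mathbb E\sup_\lambda|\Delta_\lambda|\le C\Gamma(Z). \tag{6}
$$

*Size of the velocities.* In a cell $J$ we have $v_i=u_J(Y_i)/N_J$. The function $u_J$ depends only on $z$, the observations in other cells and, if $J$ is outer, on $\lambda$. It is an average of functions $y\mapsto\beta/\phi(y)$. Here $\beta$ is constant in $y$, and $\phi$ is full in the sense of Appendix E.1, with zeros at the other points of a transversal.

Each such function is bounded on the core of $J$ by a number $B_J$. For inner cells we may take $B_J=A_J$. For outer cells, we combine the polynomial interpolation remainder, Cauchy's estimate on discs of radius $4\ell$, and Lemma E.1(c):
$$
|\nu(E_J)|\le(2\ell)^q\sup_{[-\ell,\ell]}\frac{|E_J^{(q)}|}{q!}\le C_*^D2^{-q}=:B_J.
$$
By Lemma E.1(b), $w=|\beta/\phi|$ is log-convex on the core unless it vanishes. For $y$ in the middle quarter, this implies
$$
w(y)\exp\big(|(\log w)'(y)|\,|J|/8\big)\le B_J.
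$$
For outer cells, the same lemma gives $0\le(\log w)''\le C|J|^{-2}$. Thus, on the middle quarter,
$$
|u_J^{(k)}|\le CB_J|J|^{-k} \tag{7}
$$
for $k=0,1$, and also for $k=2$ if $J$ is outer.

*Size of the divergence.* The contribution of $J$ to $\Delta_\lambda$ is $T_J(u_J)$, where
$$
T_J(u)=\frac1{N_J}\sum_{i\in J}\Big(u'+u\frac{f_J'}{f_J}\Big)(Y_i).
$$
For a fixed Lipschitz $u$, the summands are independent and centered. With norms taken on the middle quarter,
$$
\mathbb E|T_J(u)|\le CN_J^{-1/2}\big(\|u'\|_\infty+\|u\|_\infty/|J|\big). \tag{8}
$$
For an inner cell, $u_J$ does not depend on $\lambda$. Condition on the other cells and apply (7) and (8).

For an outer cell, expand $u_J$ at the left endpoint $y_0$ of the middle quarter, with integral remainder. By (7), uniformly in $\lambda$,
$$
|T_J(u_J)|\le CB_J\Big(|T_J(1)|+\frac{|T_J(\cdot-y_0)|}{|J|}+\frac1{|J|^2}\int_J|T_J((\cdot-t)_+)|\,dt\Big).
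$$
Apply (8) to the fixed functions on the right. In both cases the cell contributes at most $CB_J/(|J|\sqrt{N_J})$, which proves (6). ∎

### C.2 Cells in a Gaussian sample

**Lemma C.3 (Gaussian cell systems).** *Let $m\ge C_0H$, $|z_0|\le3$ and $1\le L\le\sqrt{\min\{H,\log(em/H)\}}$. Let $N$ be the least perfect square exceeding $C_1H$, for a large absolute $C_1$. Put $\ell=L/10$ and $\eta=\ell/(2N)$.*

*One can attach random labels to $m$ independent standard Gaussians with the following property. Outside a set of labels of probability $Ce^{-c\sqrt{m/H}}$, the observations conditionally populate a cell system with center $z_0$, radius $\ell$ and $2N$ inner cells, and*
$$
\Gamma([z_0-\eta,z_0+\eta])\le\frac C{\eta\sqrt{m\eta}}.
$$
*The $j$th inner core on either side is at distance at least $j\eta/8$ from $z_0$.*

*Proof.* Put $t_k=2k-k^{3/4}$ for $k\ge0$. Its increments lie in $[1,2]$. For $1\le i\le\sqrt N$, divide each block
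$$
z_0\pm\eta\,[t_{(i-1)^2},t_{i^2}]
$$
into $2(2i-1)$ equal cells. Their lengths lie in $[\eta/2,\eta]$. Divide each of the two further blocks $z_0\pm[6\ell,7\ell]$ into $2D$ equal cells.

Let $r_J$ be the largest distance from $z_0$ to a point of $J$. On $J$ the Gaussian density is at least $ce^{-r_J^2}$. It therefore equals $\sum_J\pi_Jf_J$ plus a nonnegative remainder, where $\pi_J=c|J|e^{-r_J^2}$. Label each observation by its component in this mixture, and let $N_J$ count the label $J$. Since $r_J^2\le L^2/2$,
$$
\kappa:=\min_Jm\pi_J\ge c\,(m/H)e^{-L^2/2}\ge c\sqrt{m/H}.
$$

Call a cell *bad* if $N_J<m\pi_J/2$. Chernoff's bound, applied to their total count, shows that $k$ specified cells are all bad with probability at most $e^{-k\kappa/8}$. A block of $2k$ cells thus contains $k$ bad cells with probability at most $4^ke^{-k\kappa/8}$. For large $C_0$, the sum over blocks is at most $Ce^{-\kappa/8}$. Outside this event, select exactly half the cells of each block, all of them good.

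The $j$th selected inner cell on either side lies in a block containing $z_0\pm\eta t_j$. Its points are therefore within $6\sqrt j\,\eta$ of that point, and $r_J\le8j\eta$. Consecutive cores are at least $\eta/4$ apart, and the first is at least $\eta/8$ from $z_0$. Lemma E.2 gives $A_J\le Cj^{-2}e^{-j^2/(2N)}$. Since $r_J^2/2\le32j^2\eta^2\le j^2/(2N)$,
$$
\frac{A_J}{|J|\sqrt{N_J}}\le\frac{Cj^{-2}}{\eta\sqrt{m\eta}}.
$$
The outer part of $\Gamma$ is at most $CD\,C_*^D4^{-N}e^{H/4}/(\eta\sqrt{m\eta})$. Its numerator is bounded when $C_1$ is large. We fix $C_1$ first and then $C_0$. ∎

### C.3 Assembly

*Proof of Lemma 3.3.* Take the largest permitted $L$, so that $\eta\asymp\rho$. If $|z-z'|\le\eta$, apply Lemmas C.2 and C.3 with $z_0=z$.

For larger distances we use the following fact. Add one observation with density $u$ to $k$ independent observations with density $f$. Relative to $k+1$ draws from $f$, the multiset has likelihood ratio $(k+1)^{-1}\sum_i(u/f)(x_i)$. Bounding its variance gives
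$$
\mathrm{TV}\le\sqrt{\|u/f\|_\infty/k}. \tag{9}
$$
Now replace $z$ by a uniform point of $[z-\eta,z+\eta]$, using the case already proved. Then replace that point by a standard Gaussian, which costs $C/\sqrt{m\eta}$ by (9). Do the same for $z'$ and use the triangle inequality. ∎

## D Proof of Theorem 3.2

### D.1 Few heads

The upper bound is contained in Theorem 3.1. For the lower bound we may assume $H\le n/\log^6n$, since otherwise the benchmark suffices. Use Lemma C.3 with $L=1$, so that $\eta\asymp1/H$. Put
$$
r=\lceil\log_2n\rceil\ge64,\qquad w=\eta/r^4,\qquad\delta=c\sqrt{w/n}\,/\,r.
$$
Then $nw\gtrsim\log^2n$ and $\delta\le w$.

Consider a reference context with $m$ standard Gaussians and $n-m$ uniform points on $I=[-a+\delta,a]$. Extending $I$ by $\delta$ on the left gives $\mathbf X^0$. Extending it on the right gives $\mathbf X^\delta$, up to a Gaussian shift costing $\sqrt m\,\delta\le1/10$. We show that the right extension changes the reference context by at most $1/5$ in $d_H$. The left extension is treated in the same way, with center $-a+\delta$. Then (2) proves the claim, because $\delta^2\asymp1/(nH\log^6n)$.

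Condition on the uniform observations in the strip $(a,a+\delta]$. Their expected number is at most $n\delta$. Except with probability $8\delta$, at least $n/8$ other uniform observations remain, and these are independent and uniform on $I$.

**Additional cells.** Take the Gaussian cell system centered at $a$. Add $r$ inner cells of length $w$, centered at $a-k^2rw$ for $k=1,\dots,r$. Label the remaining uniform observations as in Lemma C.3. Except with probability $re^{-cnw}$, each new cell receives at least $cnw$ of them.

Let $Z=[a-w,a+w]$. Every point of a new cell is within $2\eta/r$ of every point of $Z$. It is at least $j\eta/16$ from the $j$th old inner core on either side. Each new cell therefore multiplies the old $A_J$ by at most $32/r\le1/2$. It also halves the outer part of $\Gamma$.

For the $k$th new cell, identity (10) below gives
$$
A_J\le\prod_{j=1}^N\Big(1+\frac{32}{jr}\Big)^2\cdot\Big(\frac{1+2/r}{1-1/r}\Big)^r\prod_{i\le r,\ i\ne k}\frac{i^2}{|k^2-i^2|}\le C,
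$$
where we used $\log N\lesssim r$. Hence
$$
\Gamma(Z)\le\frac{Cr}{w\sqrt{nw}}+\frac{C2^{-r}}{\eta\sqrt{m\eta}}\lesssim\frac r{w\sqrt{nw}}.
$$

**Removing the strip.** Condition on the labels once. By Lemma C.2, replacing a strip observation by a uniform point of $[a-w,a]$ costs at most $Cr/\sqrt{nw}$. Replace all of them, and then average over the labels. By (9), each replacement point can now be made uniform on $I$ at cost $C/\sqrt{nw}$. The total distance is at most
$$
Ce^{-c\sqrt{m/H}}+re^{-cnw}+8\delta+\frac{Cn\delta r}{\sqrt{nw}}.
$$
This is at most $1/5$ when $C_0$ and $n$ are large and the constant in $\delta$ is small. ∎

### D.2 Many heads

Suppose $H\ge2m+1$. The lower bound is the benchmark. If $m>n/4$, the upper bound follows from Theorem 3.1 with $\min\{H,n\}$ heads.

Let $m\le n/4$, and write $X_{[1]}>X_{[2]}>\cdots$ for the ordered observations. Define
$$
\widehat j=\operatorname*{arg\,min}_{j\le m+1}\Big(j+\frac n6X_{[j]}\Big),\qquad\widehat\mu=X_{[\widehat j]}-a.
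$$
By Lemma 3.4, it suffices to show that $\widehat\mu$ has risk $O(n^{-2})$.

Let $U=X_{[j^*]}$ be the largest uniform observation. Then $j^*\le m+1$ and $\mathbb E(U-\mu-a)^2\le Cn^{-2}$. Put $T=|X_{[\widehat j]}-U|$ and condition on $U$. Comparing the objective at $\widehat j$ and $j^*$ leaves two cases with $T>0$.

- If $\widehat j<j^*$, then $(U,U+T]$ contains at least $nT/6$ Gaussian observations. For a fixed length $t$, this count is binomial with mean at most $nt/10$.
- If $\widehat j>j^*$, then $[U-T,U)$ contains at most $nT/6$ uniform observations. This interval lies in the uniform support because $n-m\ge m+1$. For a fixed such length $t$, the count is binomial with mean at least $(n-m-1)t/(2a)\ge nt/5$.

Apply Chernoff's bound at lengths that are multiples of $1/n$, and sum. This gives $\mathbb P(T>u/n)\le Ce^{-cu}$ for $u\ge0$, so $\mathbb ET^2\le Cn^{-2}$. ∎

## E Additional results

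### E.1 Interpolation by exponential polynomials

Let $W$ be the real solution space of $\prod_{k=1}^D(\partial-\beta_k)\phi=0$, where the exponents $\beta_k$ are real and may repeat. By Rolle's theorem, a nonzero $\phi\in W$ has at most $D-1$ real zeros, counted with multiplicity. Interpolation at $D$ distinct points is therefore uniquely solvable. Call a nonzero $\phi$ *full* if it has $D-1$ distinct real zeros $z_1,\dots,z_{D-1}$.

**Lemma E.1 (Bounds uniform in the exponents).**

*(a) A full function has the form*
$$
\phi(\zeta)=\pm\prod_k(\zeta-z_k)\int e^{t\zeta}\,d\gamma(t),
$$
*where $\gamma$ is a positive measure on $[\min\beta_k,\max\beta_k]$.*

*(b) Away from its zeros, a full function satisfies*
$$
-\sum_k(y-z_k)^{-2}\le(\log|\phi|)''(y)\le0.
$$

*(c) Suppose that exactly $p$ exponents are nonnegative. Take $p$ nodes in $[6\ell,7\ell]$ and $D-p$ nodes in $[-7\ell,-6\ell]$, pairwise at least $\ell/(4D)$ apart. Their Lagrange functions satisfy $|E_j(\zeta)|\le C_*^D$ for all complex $|\zeta|\le5\ell$, where $C_*$ is absolute.*

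*Proof.* (a) Suppose first that the exponents are distinct. Then $\phi(\zeta)=\int e^{t\zeta}dT(t)$ for a signed measure $T$ with at most $D-1$ sign changes. If $\phi(z)=0$, the function $G(t)=\int_{(-\infty,t]}e^{uz}dT(u)$ vanishes outside $[\min\beta_k,\max\beta_k]$. It therefore has at least one fewer sign change than $T$. Integration by parts gives
$$
\frac{\phi(\zeta)}{\zeta-z}=-\int e^{t\zeta}e^{-tz}G(t)\,dt.
$$
After $D-1$ such steps, no sign change remains.

For repeated exponents, perturb them while keeping the zeros fixed, and normalize $\gamma$ to be a probability measure. Pass to a weak limit. The limit is a full element of $W$ with the given zeros, hence a multiple of $\phi$.

(b) The lower bound follows from (a), since Laplace transforms of positive measures are log-convex. The upper bound is trivial for $D=1$. For $D\ge2$ and any real $\beta$, the function $\phi'-\beta\phi$ is a nonzero element of $W$. On each of the $D-2$ bounded gaps between zeros, $\phi'/\phi$ runs from $+\infty$ to $-\infty$. It thus takes the value $\beta$ an odd number of times there, with multiplicity.

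The bound on zeros forces exactly one solution in each bounded gap, and at most one in each unbounded gap. So $\phi'/\phi$ is monotone on each gap, and its poles show that it decreases.

(c) By reflection we may assume $y_j>0$. Zero exponents cause no difficulty, since the argument only needs as many nonnegative exponents as there are positive nodes. Let $x\in[-5\ell,5\ell]$.

If a negative node $y_k$ remains, delete it together with the smallest exponent. Let $\widetilde E_j$ be the Lagrange function of the smaller system. Its $D-2$ zeros are simple and are shared by $E_j$, so $E_j/\widetilde E_j$ extends smoothly to $\mathbb R$. The ratio equals $0$ at $y_k$ and $1$ at $y_j$. If it took a value $\beta$ twice, the nonzero function $E_j-\beta\widetilde E_j\in W$ would have $D$ zeros with multiplicity. The ratio is therefore monotone, and $|E_j(x)|\le|\widetilde E_j(x)|$.

Repeat until only the positive nodes remain, and call their number $p$. All remaining exponents are nonnegative, so the integral in (a) is nondecreasing on $\mathbb R$. If $i$ positive nodes lie to the left of $y_j$, then
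$$
|E_j(x)|\le\prod_{k\ne j,\ y_k>0}\frac{|x-y_k|}{|y_j-y_k|}\le\frac{(48D)^{p-1}}{i!\,(p-1-i)!}\le e^{96D}.
$$
Finally, apply (a) to the original $E_j$, with $x=\operatorname{Re}\zeta$:
$$
|E_j(\zeta)|\le|E_j(x)|\prod_{k\ne j}\frac{|\zeta-y_k|}{|x-y_k|}\le12^D|E_j(x)|.
$$
∎

### E.2 Localized polynomial interpolation

Multiplying out factorials gives, for $1\le j\le N$,
$$
\prod_{1\le k\le N,\ k\ne j}\Big|1-\frac{j^2}{k^2}\Big|^{-1}=\frac{2(N!)^2}{(N+j)!\,(N-j)!}=2\prod_{i=1}^j\Big(1-\frac j{N+i}\Big)\le2e^{-j^2/(2N)}. \tag{10}
$$

**Lemma E.2 (Irregular nodes).** *Let $t_k=\operatorname{sgn}(k)(2|k|-|k|^{3/4})$. Suppose that $(y_k)_{0<|k|\le N}$ is increasing, with consecutive gaps at least $1/4$, and that $|y_k-t_k|\le6\sqrt{|k|}$. Then for $|z|\le1$,*
$$
\prod_{k\ne j}\frac{|z-y_k|}{|y_j-y_k|}\le Cj^{-2}e^{-j^2/(2N)}.
$$

*Proof.* Assume $j>0$, by symmetry. For $z=0$ and $y_k=t_k$, the product equals
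$$
\frac12\prod_{1\le k\le N,\ k\ne j}|1-t_j^2/t_k^2|^{-1}.
$$
Since $t_k/k$ increases, each factor is at most the corresponding factor in (10). For $k\le j/2$, it is smaller by a factor of at least
$$
\Big(\frac{2-j^{-1/4}}{2-k^{-1/4}}\Big)^2\ge1+cj^{-1/4}.
$$
The unperturbed product is therefore at most $C\exp(-cj^{3/4}-j^2/(2N))$. It suffices to show that the perturbation multiplies it by at most $\exp(C\sqrt j\log(2j))$.

Fix a large constant $C_4$. For $|k|\le C_4j$, the separation $|y_j-y_k|\ge|j-k|/8$ gives
$$
\frac{|z-y_k|}{|t_k|}\le1+\frac7{\sqrt{|k|}},\qquad\frac{|t_j-t_k|}{|y_j-y_k|}\le1+\frac{C\sqrt j}{|j-k|}.
$$
The product of these factors obeys the required bound.

For $k>C_4j$, pair $k$ with $-k$ and put $P_k(x)=(y_k-x)(x-y_{-k})$. Then
$$
P_k(y_j)=t_k^2-t_j^2+O(k^{3/2})\ge k^2/2
$$
and
$$
P_k(z)-P_k(y_j)=y_j^2-z^2-(y_k+y_{-k})(y_j-z)=t_j^2+O(j\sqrt k).
$$
Thus $P_k(z)/P_k(y_j)$ equals its unperturbed value $t_k^2/(t_k^2-t_j^2)$ times $1+O(jk^{-3/2})$. These errors sum to $O(\sqrt j)$. ∎

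### E.3 Proof of Lemma 3.4

The derivative $\partial_\lambda^jh(\mathbf x,\Lambda)$ is the cumulant of order $j+1$ of the empirical measure tilted by $e^{\Lambda x}$. As $\varepsilon\to0$, finite differences of the heads at
$$
\Lambda,\ \Lambda+\varepsilon,\ \dots,\ \Lambda+(H-1)\varepsilon
$$
converge to these derivatives for $j<H$. The differences of positive order are translation invariant.

For power sums, take $\Lambda=0$. We can write $T=T_0+G(V)$, where $T_0$ is the sample mean and $V$ lists the cumulants of orders $2,\dots,H$.

For order statistics, write $T=T_0+G(V)$, where $T_0$ is the maximum and $V$ lists the gaps among the $k$ largest observations. The first $2k-1$ tilted cumulants determine the monic orthogonal polynomial of degree $k$ for the tilted measure. The dependence is locally continuous, since the observations are almost surely distinct. By Heine's formula (Szegő, 1975, Section 2.2), this polynomial is proportional to
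$$
\sum_{|B|=k}e^{\Lambda\sum_{i\in B}x_i}\prod_{\substack{i<j\\ i,j\in B}}(x_i-x_j)^2\prod_{i\in B}(t-x_i).
$$
As $\Lambda\to\infty$, the subset of the $k$ largest observations dominates. The gaps between the roots therefore tend to $V$, and they depend only on cumulants of order at least two. Also $h(\mathbf x,\Lambda)\to T_0$.

In either case we obtain a sequence of fixed query sets, and translation-invariant functions $V_i$ of their heads, such that $V_i\to V$ and $h(\mathbf X,\Lambda_i)\to T_0$ in probability. The latter convergence holds in $L^2$, because $|h-\mu|\le\max_j|\xi_j|$. Approximate $G$ in $L^2$ of the law of $V$ by a bounded continuous function $\widetilde G$. Then the equivariant networks $h(\mathbf X,\Lambda_i)+\widetilde G(V_i)$ converge in $L^2$ to $T_0+\widetilde G(V)$, which can be made arbitrarily close to $T$. ∎
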